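# WHICH COVECTOR DOES THE REGULARIZATION OF THE MINIMAL TIME CRISIS SELECT? UNIVERSALITY AT A ONE-SIDED TRANSVERSE CROSSING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularizing the time of crisis yields a maximum principle as soon as a certain sequence of integrals $(I_n)_n$ is bounded. We ask what the limit of this sequence can be. Consider optimal paths that meet the boundary of the constraint set only at finitely many crossing times, and that have one-sided normal velocities there. We show that first-order information at these times decides boundedness, except when the path arrives tangentially, and exits transversely, at a point where no inward velocity is available. In that configuration the limit is arbitrary. We construct one polynomial problem whose covectors, and whose optimal path up to the last crossing time, do not depend on two parameters $(\alpha,\beta)\in[0,1]^2$. For every regularization vanishing on the constraint set, and for a suitable $\beta$, the map $\alpha\mapsto\lim I_n$ is any prescribed lower semicontinuous function with values in $[2,+\infty]$. Boundedness of $(I_n)_n$ cannot be characterized by a fixed number of derivatives of the data at the crossing points. It is undecidable for polynomial data, and it may fail for every regularization although a covector exists.

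## 1. Introduction

This paper studies the multipliers produced by smoothing the *time of crisis*, that is, the time spent by a controlled trajectory outside a set $K$. The problem of minimizing this time goes back to [7]. Its integrand is discontinuous, so the Pontryagin Maximum Principle (PMP) does not apply directly.

Two kinds of optimality conditions are available. Those of hybrid type [3, 5, 9] give a covector with explicit jumps, provided that the optimal path crosses $\partial K$ transversely. Those of Smirnov [14] and Aseev [1, 2] are obtained by approximation and need no such hypothesis, but they may degenerate.

Bayen, Boumaza and Rapaport [4] proposed an intermediate route. They replace the indicator function of $K^c$ by smooth functions and attach an integral $I_n$ to a solution of the $n$-th regularized problem. If $(I_n)_n$ is bounded, the regularized adjoint vectors converge along a subsequence to a covector, and $I_n$ tends to the sum of the sizes of its jumps. They prove boundedness under transversality and unboundedness at a crossing that is tangential on both sides. They also give an example with a *one-sided transverse* crossing in which a suitable scheme makes $(I_n)_n$ bounded. They present boundedness as a condition that can be tested numerically, and they ask for a characterization of it by the geometry of the optimal path at the crossing times [4, Sect. 7].

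At a one-sided transverse crossing, the optimality conditions may leave the jump of the covector undetermined. This suggests a finer question: *which jump does the regularization select?* We give two answers, for paths that meet $\partial K$ only at finitely many crossing times.

- When one-sided normal velocities exist, first-order geometry decides whether $(I_n)_n$ is bounded, for all schemes at once, unless the path has what we call a *critical exit* (Theorem 3.5). The example of [4] has one.
- At a critical exit, the selected jump can be anything. Let $F:[0,1]^d\to[1,+\infty]$ be lower semicomputable. We build a polynomial problem with a parameter $\alpha$ in the initial condition, in which the admissible jumps at the exit form the half-line $[1,+\infty)$ for every $\alpha$. Every scheme that vanishes on $K$ selects the jump $F(\alpha)$, and no scheme selects a smaller one (Theorem 5.5).

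With one more parameter, a single problem realizes all lower semicontinuous functions $[0,1]\to[1,+\infty]$. We also deduce that no criterion involving a fixed number of derivatives of the data answers the question of [4], and that no algorithm tests boundedness, even when the optimal path is known explicitly (Section 6).

Several ingredients come from elsewhere. Section 3 refines the arguments of [4, Props. 5.1 and 5.5], and the band-shaped crisis region of Section 5 is modelled on the example of [4]. The link between penalization and calmness is classical [6]. Non-subanalytic reachable sets appear in [11], and undecidable reachability problems in [8]. The transfer of Diophantine equations to real inequalities follows an idea of Richardson [13], which has a counterpart for graph densities in [10]. We know of no earlier result on which limits the regularized multipliers can have at a non-transverse crossing.

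Section 2 fixes the setting, and Section 3 treats the cases that geometry decides. Section 4 represents lower semicomputable functions as best constants in inequalities between iterated integrals. Section 5 turns such a constant into the limit of $(I_n)_n$, and Section 6 gives consequences and examples.

## 2. Definitions and regularization of the time crisis problem

### 2.1. Notations and main hypotheses

We consider the system $\dot x=f(x,u)$, $x(0)=x_0$, on $[0,T]$, with measurable controls taking values in $U$. We assume the following.

**(H1)** The set $U$ is compact, $f$ is of class $C^1$, and $f(x,U)$ is convex for every $x$. The solutions starting from a bounded set are defined on $[0,T]$ and uniformly bounded.

**(H2)** One has $K=\{\varphi\le0\}$, where $\varphi$ is of class $C^2$ and $\nabla\varphi\neq0$ on $\{\varphi=0\}$.

By (H1), the trajectories starting from a compact set form a compact set for uniform convergence. A problem satisfying (H1)–(H2) is called *polynomial* if $f$ and $\varphi$ are polynomials with rational coefficients, $f$ is affine in the control, and $U$ is a polytope with rational vertices. We set
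$$\mathcal H(x,p):=\max_{u\in U}p\cdot f(x,u),\qquad \mu(x):=\min_{u\in U}\nabla\varphi(x)\cdot f(x,u).$$

### 2.2. The time of crisis

The time crisis problem consists in minimizing
$$\int_0^T\mathbb 1_{K^c}(x(t))\,dt. \tag{2.1}$$
Given a trajectory $x^*$, we write $\rho:=\varphi\circ x^*$. Suppose that $\rho$ vanishes exactly at times $0<\tau_1<\dots<\tau_r<T$ and changes sign at each of them. A crossing time $\tau_i$ is *outward* if $\rho$ becomes positive there, and *inward* otherwise. Its *exterior side* is the side on which $\rho>0$. We put $\nu_i:=\nabla\varphi(x^*(\tau_i))$.

As in [4, Def. 4.1], a *covector* of $(x^*,u^*)$ is a piecewise absolutely continuous function $p$ with $p(T)=0$ such that, almost everywhere,
$$\dot p=-D_xf(x^*,u^*)^\top p,\qquad p\cdot\dot x^*=\mathcal H(x^*,p)=\mathbb 1_{K^c}(x^*)-\mathbb 1_{K^c}(x^*(T)),$$
and whose only jumps are $p(\tau_i^+)-p(\tau_i^-)=\ell_i\nu_i$, with $\ell_i>0$.

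### 2.3. Regularization scheme

A *scheme* is a sequence of nondecreasing $C^1$ functions $G_n$, equal to $0$ on $(-\infty,a_n]$ and to $1$ on $[b_n,+\infty)$, where $a_n\le0\le b_n$ and $a_n,b_n\to0$. It is *exterior* if $a_n=0$ for all $n$, so that the regularized integrand vanishes on $K$. All the schemes of [4] are covered, and the one used in the example of [4] is exterior.

We denote by $(x_n,u_n)$ any global minimizer of
$$J_n(x):=\int_0^TG_n(\varphi(x(t)))\,dt, \tag{2.2}$$
and we set
$$h_n:=G_n',\qquad \rho_n:=\varphi\circ x_n,\qquad I_n:=\int_0^Th_n(\rho_n(t))\,dt.$$

The PMP [17] provides an absolutely continuous function $p_n$ such that
$$\dot p_n=-D_xf(x_n,u_n)^\top p_n+h_n(\rho_n)\nabla\varphi(x_n),\qquad p_n(T)=0, \tag{2.3}$$
$$p_n\cdot\dot x_n=\mathcal H(x_n,p_n)=G_n(\rho_n)-G_n(\rho_n(T)). \tag{2.4}$$
In (2.4), the first equality holds almost everywhere and the second one everywhere.

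## 3. Boundedness of $(I_n)_n$ in the absence of critical exits

In this section the scheme is arbitrary, and we make the following assumption.

**Assumption 3.1.** The sequence $(x_n)_n$ converges uniformly to $x^*$. The function $\rho$ vanishes exactly at $0<\tau_1<\dots<\tau_r<T$ and changes sign at each of these times.

Fix $\eta>0$ smaller than half of each gap in the list $0,\tau_1,\dots,\tau_r,T$, and set
$$\ell_{i,n}:=\int_{\tau_i-\eta}^{\tau_i+\eta}h_n(\rho_n)\,dt,\qquad M_{i,n}:=\sum_{j\ge i}\ell_{j,n},\qquad M_{r+1,n}:=0.$$
The support of $h_n(\rho_n)$ shrinks to the crossing times, so $I_n=M_{1,n}$ for large $n$. Below, $C$ denotes constants independent of $n$ and $\delta$.

**Lemma 3.2.** *Let $1\le i\le r$ and $0<\delta\le\eta/2$. For $n$ large enough, for all $t\in[\tau_i-2\delta,\tau_i-\delta]$ and all $t'\in[\tau_i+\delta,\tau_i+2\delta]$, one has*
$$|p_n(t)|\le CM_{i,n},\qquad |p_n(t')|\le CM_{i+1,n},\qquad |p_n(t')-p_n(t)-\ell_{i,n}\nu_i|\le C\delta M_{i,n}.$$

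*Proof.* For large $n$, the function $h_n(\rho_n)$ vanishes outside the $\delta$-neighborhood of the crossing times, and $|x_n-x^*(\tau_i)|\le C\delta$ on $[\tau_i-2\delta,\tau_i+2\delta]$. Gronwall's Lemma applied to (2.3) gives $|p_n|\le CM_{i,n}$ on $[t,T]$ and $|p_n|\le CM_{i+1,n}$ on $[t',T]$. Integrating (2.3) over $[t,t']$ gives the last inequality. □

**Proposition 3.3.**

*(i) If $(I_n)_n$ is unbounded, there is an index $i$ such that $\mu(x^*(\tau_i))=0$ and $\rho(\tau_i-\delta)=O(\delta^2)$ as $\delta\downarrow0$.*

*(ii) If $I_n\le M$ along a subsequence, then $\rho(t)\ge|t-\tau_i|/(4M)$ for $t$ close to $\tau_i$ on its exterior side, for every $i$.*

*Proof.* (i) Let $i$ be the largest index for which $(\ell_{i,n})_n$ is unbounded, and extract a subsequence along which $\ell_{i,n}\to+\infty$. By Lemma 3.2, for large $n$,
$$|p_n/\ell_{i,n}+\nu_i|\le C\delta\quad\text{on }[\tau_i-2\delta,\tau_i-\delta].$$
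The terms of (2.4) lie in $[-1,1]$. Dividing them by $\ell_{i,n}$, we obtain $|\mathcal H(x^*(\tau_i),-\nu_i)|\le C\delta$, and $|\dot\rho_n|\le C\delta$ a.e. on this interval.

Since $\delta$ is arbitrary, the first estimate gives $\mu(x^*(\tau_i))=0$. The second gives $|\rho(\tau_i-\delta)-\rho(\tau_i-2\delta)|\le C\delta^2$, and we conclude by summing over dyadic values of $\delta$.

(ii) Suppose that $\tau_i$ is outward, and take $t,t'$ as in Lemma 3.2. For large $n$, one has $G_n(\rho_n(t))=0$ and $G_n(\rho_n(t'))=1$. By (2.4), for almost every $t'$,
$$p_n(t')\cdot\dot x_n(t')\ge1+p_n(t)\cdot f(x_n(t),u_n(t'))\ge1+p_n(t)\cdot\dot x_n(t')-C\delta M.$$
Lemma 3.2 then yields $\ell_{i,n}\dot\rho_n(t')\ge1-C\delta M$. For small $\delta$, this gives $\dot\rho_n(t')\ge1/(2M)$. Integrating and letting $n\to+\infty$, we get $\rho(\tau_i+2\delta)\ge\delta/(2M)$. For an inward crossing time, exchange the roles of $t$ and $t'$. □

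We write $\dot\rho(\tau^\pm)$ for the one-sided derivatives of $\rho$.

**Definition 3.4.** An outward crossing time $\tau$ is a *critical exit* if
$$\dot\rho(\tau^-)=0<\dot\rho(\tau^+)\qquad\text{and}\qquad\mu(x^*(\tau))=0.$$

**Theorem 3.5.** *Suppose that Assumption 3.1 holds and that $\rho$ has one-sided derivatives at the crossing times. If the derivative on the exterior side vanishes at some crossing time, then $I_n\to+\infty$. If this never happens and $x^*$ has no critical exit, then $(I_n)_n$ is bounded.*

*Proof.* The first claim follows from Proposition 3.3 (ii). For the second, suppose that $(I_n)_n$ is unbounded, and let $\tau_i$ be given by Proposition 3.3 (i). Since $\dot\rho(\tau_i^-)=0$, the left side of $\tau_i$ is not its exterior side. Hence $\tau_i$ is outward, and it is a critical exit. □

## 4. Best constants in inequalities between iterated integrals

### 4.1. Iterated integrals

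Let $q\ge0$ and
$$V:=\{v\in\mathbb R^{q+1}\,;\ 0\le v_0\le1,\ |v_j|\le v_0\text{ for }1\le j\le q\}.$$
For words $\gamma$ in the letters $0,\dots,q$, define the iterated integrals of a control $v$ by
$$\xi_\emptyset=1,\qquad\dot\xi_{\gamma j}=\xi_\gamma v_j,\qquad\xi_{\gamma j}(0)=0. \tag{4.1}$$
We write $\sigma:=\xi_0=\int_0^tv_0$, and $|\gamma|$ for the length of $\gamma$.

For $\omega\in L^\infty([0,1];\mathbb R^q)$, let $S_\gamma(\omega)$ be the value of $\xi_\gamma(1)$ for $v=(1,\omega)$. Let $\mathcal B$ be the set of those $\omega$ that take values in $[-1,1]^q$.

If $v$ takes values in $V$, each $\xi_j$ is a $1$-Lipschitz function of $\sigma$. Iterated integrals are invariant under monotone changes of time. Hence, for each $t$, there is $\omega\in\mathcal B$ such that
$$\xi_\gamma(t)=\sigma(t)^{|\gamma|}S_\gamma(\omega)\quad\text{for every word }\gamma. \tag{4.2}$$
Conversely, given $\omega\in\mathcal B$ and $\lambda>0$, the control $v=(1,\omega(\cdot/\lambda))$ realizes (4.2) at $t=\lambda$, with $\sigma(\lambda)=\lambda$.

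Let $\mathcal A$ be the rational span of the functionals $S_\gamma$. By integration by parts, the rational span of the functions $\xi_\gamma(\cdot)$ is stable under products. Thus $\mathcal A$ is an algebra. It contains the integral over $[0,1]$ of every rational polynomial in $t$, in the repeated primitives of the $\omega_j$, and in their means.

**Lemma 4.1.** *For every $m\ge1$ there are $q$, $X\in\mathcal A^m$ and $D\in\mathcal A$ such that*
$$\operatorname{dist}(X(\omega),\mathbb Z^m)^2\le8D(\omega)\quad\text{for all }\omega\in L^\infty([0,1];\mathbb R^q),$$
*and every point of $\mathbb Z^m$ equals $X(\omega)$ for some $\omega$ with $D(\omega)=0$.*

*Proof.* By using disjoint groups of inputs and adding the functionals $D$, it suffices to treat $m=1$. Take $q=5$ and $X:=\int_0^1\omega_1$. Let $g$ solve $g'''=\omega_5$, with $g^{(j)}(0)=\int_0^1\omega_{j+2}$ for $j=0,1,2$. With $\mathcal Lg:=-(t(1-t)g')'$ and norms in $L^2(0,1)$, set
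$$D:=\|\mathcal Lg-X(X+1)g\|^2+(\|g\|^2-1)^2\in\mathcal A.$$

The inequality is trivial if $D>1/4$. Otherwise $\|g\|^2\ge1/2$. The operator $\mathcal L$ is symmetric on $C^2([0,1])$, and the shifted Legendre polynomials form an orthogonal basis of eigenfunctions, with eigenvalues $j(j+1)$, $j\ge0$. Parseval's identity gives
$$D\ge\tfrac12\min_{j\ge0}|X-j|^2|X+j+1|^2\ge\tfrac18\operatorname{dist}(X,\mathbb Z)^2.$$
Indeed, both $|X-j|$ and $|X+j+1|$ are at least $\operatorname{dist}(X,\mathbb Z)$, and one of them is at least $1/2$.

If $X$ is an integer, then $X(X+1)$ is an eigenvalue. Taking for $g$ a normalized eigenfunction gives $D=0$. □

### 4.2. Representation of lower semicomputable functions

**Definition 4.2.** A function $F:[0,1]^d\to[1,+\infty]$ is *lower semicomputable* if $F=\sup_jF_j$, where the $F_j$ are continuous semialgebraic functions whose defining formulas have rational coefficients and are listed by an algorithm.

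We use two classical results. First, the first-order theory of the real field is decidable [16]. Second, by the Davis–Putnam–Robinson–Matiyasevich Theorem [12], every recursively enumerable set of integer tuples is a coordinate projection of the set of integer zeros of a polynomial with integer coefficients.

For functionals $P,Q\ge0$ on $\mathcal B$, define
$$\Lambda(P,Q):=\inf\{\lambda\ge1\,;\ Q\le\lambda P\text{ on }\mathcal B\}\in[1,+\infty].$$

**Proposition 4.3.** *Let $F:[0,1]^d\to[1,+\infty]$ be lower semicomputable. There are $q$ and nonnegative functionals $P_\alpha,Q_\alpha$, polynomial in $\alpha$ with coefficients in $\mathcal A$, such that $\Lambda(P_\alpha,Q_\alpha)=F(\alpha)$ for every $\alpha\in[0,1]^d$.*

*Proof.* Let $E$ be the set of $(a,b,c)\in\mathbb Z\times\mathbb Z\times\mathbb Z^d$, with $a,b\ge2$, such that for some $j$,
$$F_j(\alpha')\ge\Big(\frac{a+1}{b-1}\Big)^2\quad\text{for all }\alpha'\in[0,1]^d\text{ with }|b\alpha'-c|\le3d.$$
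For each $j$ this condition is decidable, so $E$ is recursively enumerable. Hence $E$ is the projection, on the first $d+2$ coordinates, of the zeros in $\mathbb Z^m$ of an integer polynomial $\Delta$. Choose an integer polynomial $\Gamma$ such that $\Gamma(X)$ bounds $|\nabla\Delta|$ on the cube of side $1$ centered at $X$.

Take $X=(a,b,c,\dots)$ and $D$ from Lemma 4.1, and let $R$ be the mean of one more input. Set
$$\Pi:=4\Delta(X)^2+32\,\Gamma(X)^2D+\big(|b\alpha-c|^2+R^2-d\big)^2,$$
$$P_\alpha:=b^2+a^2\Pi,\qquad Q_\alpha:=a^2.$$
We first let $\omega$ range over all of $L^\infty$.

Suppose that $F(\alpha)$ is finite, and let us prove $Q_\alpha\le F(\alpha)P_\alpha$. If $\Pi\ge1$, then $Q_\alpha\le P_\alpha$. If $\Pi<1$, let $\bar X=(\bar a,\bar b,\bar c,\dots)$ be a nearest integer point to $X$. Then
$$|\Delta(\bar X)|\le|\Delta(X)|+\Gamma(X)\sqrt{8D}<\tfrac12+\tfrac12.$$
Thus $\Delta(\bar X)=0$, and $(\bar a,\bar b,\bar c)\in E$. Moreover $|\bar b\alpha-\bar c|\le\sqrt{d+1}+\sqrt d\le3d$. It follows that
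$$F(\alpha)\ge\Big(\frac{\bar a+1}{\bar b-1}\Big)^2\ge\frac{a^2}{b^2}\ge\frac{Q_\alpha}{P_\alpha}.$$

Conversely, let $1\le\lambda<F(\alpha)$, and choose $j$ with $F_j(\alpha)>\lambda$. Take a large integer $b$, set $a:=\lceil b\sqrt\lambda\rceil$, and let $c$ be the componentwise integer part of $b\alpha$. By continuity of $F_j$, one has $(a,b,c)\in E$. Since $|b\alpha-c|^2\le d$, Lemma 4.1 and a suitable choice of $R$ give an input with $\Pi=0$. For this input, $Q_\alpha/P_\alpha=a^2/b^2\ge\lambda$.

It remains to restrict $\omega$ to $\mathcal B$. Each $S_\gamma$ is homogeneous in $\omega$. Let $m'$ be an even integer larger than all the degrees that occur, and let $\chi$ be the mean of one more input. Replace $P_\alpha$ and $Q_\alpha$ by $\chi^{m'}P_\alpha(\omega/\chi)$ and $\chi^{m'}Q_\alpha(\omega/\chi)$. These functionals have coefficients in $\mathcal A$, are nonnegative, and vanish when $\chi=0$. As the inputs range over $\mathcal B$ with $\chi\ne0$, the quotient $\omega/\chi$ ranges over all of $L^\infty$. This proves the result. □

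## 5. The limit of $(I_n)_n$ at a critical exit

### 5.1. The control system

Let
$$P_\alpha=\sum_\gamma P_\gamma(\alpha)S_\gamma,\qquad Q_\alpha=\sum_\gamma Q_\gamma(\alpha)S_\gamma$$
be finite sums, with $P_\gamma,Q_\gamma\in\mathbb Q[\alpha]$, that are nonnegative on $\mathcal B$ for all $\alpha\in[0,1]^d$. Let $N\ge2$ exceed the lengths of their words by at least $2$, and put
$$T:=3,\qquad t_0:=10^{-3},\qquad\kappa:=3^{-N}/100.$$

The control is $(u,v)\in[0,1]\times V$. The state consists of a constant vector $\alpha$, of the iterated integrals (4.1) with $1\le|\gamma|\le N$, and of four variables governed by
$$
\begin{aligned}
\dot s&=u,& s(0)&=-1,\\
\dot e&=1-u,& e(0)&=0,\\
\dot y&=u\,\frac{s^2+e^2}{30}+(1-u)\Big(1-\frac{s^2}{30}\Big),\qquad& y(0)&=-\tfrac1{90},\\
\dot L&=\kappa(1+s+e)^Nv_0,& L(0)&=0.
\end{aligned}
\tag{5.1}
$$
Note that $1+s+e=t$. Define
$$Z:=\varepsilon\sum_\gamma P_\gamma(\alpha)\,\sigma^{N-|\gamma|}\xi_\gamma,\qquad W:=\varepsilon\sum_\gamma Q_\gamma(\alpha)\,\sigma^{N-|\gamma|}\xi_\gamma.$$
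Since $|\xi_\gamma|\le\sigma^{|\gamma|}$, we can fix a rational $\varepsilon>0$ such that, along every trajectory and for every $\alpha\in[0,1]^d$,
$$|\dot Z|+|\dot W|\le\frac{\kappa t_0}{6(N+1)}\,\sigma^{N-1}v_0. \tag{5.2}$$
Finally, the constraint is given by
$$\varphi:=\psi(y;Z,W,L),\qquad\psi(y;z,w,l):=y(1-y)+(1-y)z-yw+l. \tag{5.3}$$
The system is triangular and $\partial_L\varphi=1$, so this is a polynomial problem.

From now on we fix $\alpha$ and write $P,Q,\Lambda$ for $P_\alpha,Q_\alpha,\Lambda(P_\alpha,Q_\alpha)$. By (4.2), one has $Z,W\ge0$ along every trajectory, and $W\le\Lambda Z$ if $\Lambda$ is finite.

The idea of the construction is as follows. An early use of $v$ makes the crisis end sooner, through $W$, but it also makes it start sooner, through $Z$ and $L$. In the true problem this trade never pays. In the regularized problem it pays until the marginal price $\ell_{1,n}$ of an early start reaches the best available ratio $W/Z$.

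We record some estimates. The point $(s,e)$ stays in the triangle with vertices $(-1,0)$, $(2,0)$ and $(-1,3)$, on which $2s^2+e^2\le11$. Differentiating $y-s^3/90$ for the last inequality, we find
$$\dot y\ge0,\qquad1-\dot y\ge\frac u2+\frac{s^2}{30},\qquad y\ge\frac{s^3}{90}+\frac e2. \tag{5.4}$$
The function $y$ is strictly increasing, because $\dot y=0$ requires both $s=0$ and $\dot s=1$. It takes values in $[-1,3]$. Since $s(1)=-e(1)\in[-1,0]$, one has $y(1)\ge0$.

For fixed $\bar y\in[-1,3]$ and a.e. $t\ge t_0$, estimate (5.2) and $\sigma\le t$ give
$$\tfrac12\dot L\le\frac{d}{dt}\psi(\bar y;Z(t),W(t),L(t))\le\tfrac32\dot L\le\tfrac3{200}. \tag{5.5}$$
On $[0,2t_0]$, one has $y\le-1/90+2t_0$ and $3(Z+W)+L\le10^{-4}$. Hence
$$\psi(y(t);Z(t'),W(t'),L(t'))\le-\tfrac1{200}\qquad\text{for }t,t'\in[0,2t_0]. \tag{5.6}$$

We call *stopping* the replacement of $v$ by $0$ on $(t_0,3]$.

**Lemma 5.1.** *Stopping does not increase $\varphi(x(t))$ at any time. It turns a minimizer of $J_n$ into a minimizer with the same function $h_n(\rho_n)$.*

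*Proof.* The first claim follows from (5.5). Let $\tilde\rho_n\le\rho_n$ correspond to the stopped minimizer. By optimality and continuity, $G_n(\tilde\rho_n(t))=G_n(\rho_n(t))$ for all $t$. If $\tilde\rho_n(t)<\rho_n(t)$, then $G_n$ is constant between these two points, so $h_n$ vanishes at both. □

### 5.2. Optimal paths and covectors

Let $\bar x$ be the trajectory generated by $u=\mathbb 1_{[0,1]}$ and $v=0$. Along it, $\xi=0$ and $L=0$, and
$$y(t)=\frac{(t-1)^3}{90}\ \text{ on }[0,1],\qquad y(t)=t-1\ \text{ on }[1,3].$$
Its time of crisis is $1$.

**Proposition 5.2.** *The trajectory $\bar x$ is optimal for (2.1). Every optimal trajectory coincides with $\bar x$ on $[0,2]$ and satisfies $\dot\rho\le-1/60$ a.e. on $[2,3]$. The time $\tau_1=1$ is a critical exit. The covectors are exactly those with jumps $\ell_2=1$ and $\ell_1\in[1,+\infty)$.*

*Proof.* Consider first a stopped trajectory, and let $(z,w,l)$ be the value of $(Z,W,L)$ at $t_0$. Since $t\ge\sigma(t)$, one has $l\ge\kappa\sigma(t_0)^{N+1}/(N+1)$. Together with (5.2), $\sigma(t_0)\le1$ and $N\ge2(N+1)/3$, this gives
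$$w\le\frac{\kappa t_0}{6(N+1)}\,\sigma(t_0)^N\le\frac{t_0}6\,l^{2/3}. \tag{5.7}$$

Whenever $-l/2<y<1-w$, one has $\psi(y;z,w,l)\ge y(1-w-y)+l>0$. Define $t_1\in(2t_0,1]$ by $y(t_1)=-l/2$. If $y$ does not reach $1-w$, the cost is at least $2$. Otherwise, define $t_2$ by $y(t_2)=1-w$. The cost is then at least
$$t_2-t_1=1-w+\frac l2+\int_{t_1}^{t_2}(1-\dot y)\,dt.$$

By (5.4), $s(t_1)\le-2l^{1/3}$. If $s(t_2)\ge-l^{1/3}$, the integral is at least $l^{1/3}/2$. If not, then $s^2\ge l^{2/3}$ on $[t_1,t_2]$, an interval of length at least $1/2$, and the integral is at least $l^{2/3}/60$. By (5.7), the cost is in all cases at least $1+l^{2/3}/100$. Lemma 5.1 now shows that $\bar x$ is optimal.

Take any optimal trajectory. Its stopped version is optimal too. Hence $l=0$, so $v=0$ on $[0,t_0]$, and the above integral vanishes. By (5.4), $u=0$ and $s=0$ on $[t_1,t_2]$. As $t_1\le1$, this forces $u=1$ on $[0,1]$, $t_1=1$ and $t_2=2$.

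By (5.5), the original trajectory satisfies $\rho\ge y(1-y)+L/2$. If $L(2)>0$, its crisis would last beyond $t=2$, contrary to optimality. Thus $v=0$ on $[0,2]$. On $[2,3]$, one has $e\ge1$ and $y\ge1$, hence $\dot y\ge1/30$. Using (5.5) again,
$$\dot\rho\le(1-2y-Z-W)\dot y+\tfrac3{200}\le-\tfrac1{60}.$$

The polynomials $Z$ and $W$ vanish to second order at $\xi=0$. Identifying vectors with linear forms, we get $\nu_1=dy+dL$ and $\nu_2=-dy+dL$. At $\bar x(1)$, one has $\nu_1\cdot f=1-u+\kappa v_0$, whose minimum is $0$. Since $\dot\rho(1^-)=0$ and $\dot\rho(1^+)=1$, the exit is critical.

Finally, we integrate the adjoint equation backward. It gives $p=0$ on $(2,3]$ and $p=\ell_2(dy-dL)$ on $(1,2)$. On the latter interval the maximum condition holds and $\mathcal H=\ell_2$, so $\ell_2=1$. On $[0,1)$, we find
$$p=(1-\ell_1)\Big(dy-\frac{s^2}{30}\,ds\Big)-(1+\ell_1)\,dL,$$
$$p\cdot f=(1-\ell_1)(1-u)\Big(1-\frac{s^2}{30}\Big)-(1+\ell_1)\kappa t^Nv_0.$$
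This expression vanishes at $(u,v)=(1,0)$, and it is maximal there if and only if $\ell_1\ge1$. □

### 5.3. The regularized problems

Fix a scheme. By Lemma 5.1, we may suppose that the minimizers $x_n$ are stopped. We denote by $(z_n,w_n,l_n)$ their final values of $(Z,W,L)$.

One has $J_n(x_n)\le J_n(\bar x)\to1$. By Fatou's Lemma, every uniform limit point of $(x_n)_n$ is therefore optimal for (2.1). By Proposition 5.2, Assumption 3.1 holds along every convergent subsequence, with $\tau_1=1$ and $\tau_2=2$, and $(z_n,w_n,l_n)\to0$. We take $\eta=1/4$ in the definition of $\ell_{i,n}$.

**Lemma 5.3.** *One has $\liminf_n\ell_{1,n}\ge1$ and $\ell_{2,n}\to1$.*

*Proof.* It suffices to argue along a convergent subsequence. On the support of $h_n(\rho_n)$, the values of $y_n$ approach $\{0,1\}$ uniformly. Thus, on this support,
$$|\dot\rho_n|=|1-2y_n-z_n-w_n|\,\dot y_n\le1+o(1).$$
Around each crossing time, $|\int h_n(\rho_n)\dot\rho_n\,dt|=1$ for large $n$. Hence $\liminf_n\ell_{i,n}\ge1$ for $i=1,2$.

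Now let $t=2-\delta$. For large $n$, Lemma 3.2 gives $|p_n(t)+\ell_{2,n}\nu_2|\le C\delta\ell_{2,n}$, and (2.4) gives $\mathcal H(x_n(t),p_n(t))=1$. The control $(u,v)=(0,0)$ satisfies $-\nu_2\cdot f=1$ at $\bar x(2)$. Testing the Hamiltonian with it yields $\ell_{2,n}(1-C\delta)\le1$. Let $n\to+\infty$ and then $\delta\downarrow0$. □

**Proposition 5.4.** *For every scheme, $\liminf_nI_n\ge1+\Lambda$. For every exterior scheme, $I_n\to1+\Lambda$.*

*Proof.* We may pass to a subsequence along which $(x_n)_n$ converges, $I_n\to I\in[2,+\infty]$, and either $l_n=0$ for all $n$ or $l_n>0$ for all $n$. Set
$$A_n:=\int_0^3(1-y_n)h_n(\rho_n)\,dt,\qquad B_n:=\int_0^3y_nh_n(\rho_n)\,dt.$$
Then $A_n+B_n=I_n$, and $B_n=1+o(I_n)$ by Lemma 5.3. In particular, if $I$ is finite, then $B_n\to1$ and $A_n\to I-1$.

Keep $u_n$ fixed, and replace $v_n$ by any control supported in $[0,2t_0]$. Let $(z,w,l)$ be the resulting final value of $(Z,W,L)$. By (5.6), for large $n$ the new cost is
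$$\Phi_n(z,w,l):=\int_0^3G_n\big(\psi(y_n(t);z,w,l)\big)\,dt.$$
So $(z_n,w_n,l_n)$ minimizes the $C^1$ function $\Phi_n$ among all such triples, and
$$\nabla\Phi_n(z_n,w_n,l_n)=(A_n,-B_n,I_n).$$
For $\omega\in\mathcal B$ and $0<\lambda\le2t_0$, the control equal to $(1,\omega(\cdot/\lambda))$ on $[0,\lambda]$, and to $0$ afterwards, produces the triple
$$\Big(\varepsilon\lambda^NP(\omega),\ \varepsilon\lambda^NQ(\omega),\ \frac{\kappa\lambda^{N+1}}{N+1}\Big). \tag{5.8}$$

*Case 1: $l_n=0$.* Then $v_n=0$ and $z_n=w_n=0$. Letting $\lambda\downarrow0$ in (5.8), with $n$ fixed, gives $A_nP\ge B_nQ$ on $\mathcal B$. If $I$ is finite, it follows that $Q\le(I-1)P$. As $I\ge2$, we obtain $I\ge1+\Lambda$.

Suppose in addition that the scheme is exterior. For large $n$, one has $y_n(3)>1$. Since $\dot y_n\le1$,
$$J_n(x_n)\ge\int_0^3G_n(y_n(1-y_n))\,\dot y_n\,dt=\int_0^1G_n(y(1-y))\,dy=J_n(\bar x).$$
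Equality must hold, so $\dot y_n=1$ almost everywhere on $\{G_n(\rho_n)>0\}$. This set contains $\{h_n(\rho_n)>0\}$. Hence
$$I_n=\int_0^1h_n(y(1-y))\,dy\to2\le1+\Lambda.$$

*Case 2: $l_n>0$.* For $0<\lambda\le2$, the dilated control $v_n(\cdot/\lambda)$ is supported in $[0,2t_0]$. It produces the triple $(\lambda^Nz_n,\lambda^Nw_n,\lambda^{N+1}l_n)$. Differentiating the cost at $\lambda=1$ gives
$$B_nw_n=A_nz_n+\frac{N+1}N\,I_nl_n. \tag{5.9}$$

We first prove $I\le1+\Lambda$, for which we may suppose $\Lambda$ finite. By (5.9),
$$A_nz_n<B_nw_n\le\Lambda|B_n|z_n.$$
Thus $z_n>0$ and $A_n\le\Lambda|B_n|$. Therefore $I_n\le(1+\Lambda)(1+o(I_n))$, which gives $I\le1+\Lambda$.

Suppose now, by contradiction, that $I<1+\Lambda$. Then $I$ is finite and $\Lambda>1$. Put $\zeta_n:=z_n+l_n>0$. By (5.9), $w_n=O(\zeta_n)$. After extraction, $(z_n,w_n,l_n)/\zeta_n$ converges to a triple $(\bar z,\bar w,\bar l)$ with
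$$\bar z+\bar l=1,\qquad\bar w=(I-1)\bar z+\frac{N+1}N\,I\,\bar l.$$
We claim that $\bar w-\bar l<\Lambda$. This is clear if $\Lambda=+\infty$. If $\bar l=0$, then $\bar w=I-1<\Lambda$. If $\bar l>0$ and $\Lambda$ is finite, then $\bar w\le\Lambda\bar z<\Lambda$.

Choose $\Lambda'$ with $\max(1,\bar w-\bar l)<\Lambda'<\Lambda$, and then $\omega\in\mathcal B$ with $Q(\omega)>\Lambda'P(\omega)$. Define $\lambda_n\to0$ by $\varepsilon\lambda_n^NQ(\omega)=\Lambda'\zeta_n$, and let $(z_n',w_n',l_n')$ be the corresponding triple (5.8). Note that $l_n'=o(\zeta_n)$. The functions
$$y\mapsto\frac{\psi(y;z_n',w_n',l_n')-\psi(y;z_n,w_n,l_n)}{\zeta_n}$$
are affine and converge. Their limit equals $\Lambda'P(\omega)/Q(\omega)-1<0$ at $y=0$, and $\bar w-\bar l-\Lambda'<0$ at $y=1$.

For large $n$, the new value of $\psi$ is thus strictly smaller than the old one whenever $y_n$ lies in a fixed neighborhood of $\{0,1\}$. Outside this neighborhood, both values are uniformly close to $y_n(1-y_n)$, which is bounded away from $0$. There $G_n$ takes the same value at both. Finally, $h_n(\rho_n)>0$ on a nonempty open set of times, and on this set the integrand strictly decreases. Hence $\Phi_n(z_n',w_n',l_n')<\Phi_n(z_n,w_n,l_n)$, a contradiction. □

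We can now state the main result.

**Theorem 5.5.** *Let $F:[0,1]^d\to[1,+\infty]$ be lower semicomputable, and let $k\ge1$. There is a polynomial problem on $[0,3]$, in which $\alpha\in[0,1]^d$ is a constant state variable given by the initial condition, with the following properties.*

*(i) All optimal trajectories coincide on $[0,2]$ with one piecewise polynomial path, whose other coordinates do not depend on $\alpha$. They meet $\partial K$ only at a critical exit $\tau_1=1$ and at an inward crossing time $\tau_2=2$, near which $\dot\rho\le-1/60$. Their covectors are exactly those with $\ell_2=1$ and $\ell_1\ge1$.*

*(ii) Neither $f$, nor the derivatives of $\varphi$ of order at most $k$ along this path, depend on $\alpha$.*

*(iii) For every scheme and every choice of minimizers,*
$$\liminf_n\ell_{1,n}\ge F(\alpha),\qquad\ell_{2,n}\to1,\qquad\liminf_nI_n\ge1+F(\alpha).$$

*(iv) For every exterior scheme and every choice of minimizers,*
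$$\ell_{1,n}\to F(\alpha),\qquad I_n\to1+F(\alpha).$$

*Proof.* Apply the construction of Section 5.1 to the functionals of Proposition 4.3, with $N$ exceeding the lengths of their words by at least $k+1$. Then all the derivatives of $Z$ and $W$ of order at most $k$ vanish on $\{\xi=0\}$, which gives (ii). Item (i) is Proposition 5.2. Items (iii) and (iv) follow from Lemma 5.3 and Proposition 5.4. □

**Remark 5.6.** The paper [4] asks that $f$ have linear growth. To meet this requirement, add the monomials $s^ie^j$, $i+j\le N$, as state variables. The dynamics becomes affine in the state for each control, and $J_n$ and $I_n$ are unchanged. The convexity hypothesis of [4] holds because the system is control-affine with a convex control set.

## 6. Consequences and examples

### 6.1. Possible limits and boundedness sets

**Corollary 6.1.** *There is one polynomial problem, with parameters $(\alpha,\beta)\in[0,1]^2$ and satisfying (i) of Theorem 5.5, with the following properties.*

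*(a) For every lower semicontinuous $g:[0,1]\to[1,+\infty]$, there is $\beta$ such that $I_n\to1+g(\alpha)$ for all $\alpha$ and all exterior schemes.*

*(b) For every $F_\sigma$ set $S\subset[0,1]$, there is $\beta$ such that $(I_n)_n$ is bounded for every exterior scheme when $\alpha\in S$, and $I_n\to+\infty$ for every scheme when $\alpha\notin S$.*

*Conversely, for any problem satisfying (H1)–(H2) and any scheme, the initial conditions at which some choice of minimizers makes $(I_n)_n$ bounded form an $F_\sigma$ set.*

*Proof.* Let $(\pi_j)_{j\ge1}$ be an effective enumeration of $\mathbb Q[\alpha]$. Let $\chi_j$ be the continuous piecewise affine function that equals half of the $j$-th ternary digit on the middle-thirds Cantor set, and is affine on each gap. Apply Theorem 5.5 to
$$F(\alpha,\beta):=\sup_j\max\{1,\chi_j(\beta)\pi_j(\alpha)\}.$$
Given $g$, choose $\beta$ in the Cantor set whose $j$-th digit is $2$ exactly when $\pi_j\le g$ on $[0,1]$. Since $g$ is the supremum of its continuous minorants, Weierstrass' Theorem gives $F(\cdot,\beta)=g$. This proves (a).

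For (b), write $S=\bigcup_{j\ge1}S_j$, with $S_j$ closed and increasing. Take the lower semicontinuous function $g(\alpha):=\inf\{j\,;\ \alpha\in S_j\}$, and use (iii) and (iv) of Theorem 5.5.

For the converse, the optimal value of (2.2) is continuous in $x_0$. By compactness of trajectories, the set $C_{n,M}$ of initial conditions that admit a minimizer with $I_n\le M$ is closed. The set in question is $\bigcup_{M\in\mathbb N}\bigcap_nC_{n,M}$. □

### 6.2. Geometric and numerical tests

Fix $k$, and apply Theorem 5.5 to $F(\alpha)=1/\alpha$ on $[0,1]$, with $F(0)=+\infty$. Freezing $\alpha$ at $0$ and at $1$ gives two problems with the same dynamics, the same optimal path up to the last crossing time, the same covectors, and the same derivatives of $\varphi$ up to order $k$ along that path. For every exterior scheme, $(I_n)_n$ is unbounded in the first problem and bounded in the second. Thus no criterion based on these data characterizes boundedness at a critical exit.

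Knowing the polynomials $f$ and $\varphi$ in full does not lead to a test either.

**Corollary 6.2.** *There is one polynomial problem, satisfying (i) of Theorem 5.5 with $d=1$, such that for every exterior scheme the set*
$$\{j\in\mathbb N\,;\ (I_n)_n\text{ is bounded for }\alpha=2^{-j}\}$$
*is $\Sigma^0_2$-complete. In particular, this set is undecidable. Moreover, no algorithm that reads $j$ and issues an infinite sequence of verdicts is eventually correct for every $j$.*

*Proof.* Let $\mathcal W_j$ be the $j$-th recursively enumerable set, and let $\mathcal W_{j,i}$ be the part of it listed in $i$ steps. Apply Theorem 5.5 to
$$F(\alpha):=\sup_{i,j}\Big(1+\#\mathcal W_{j,i}\,\max\{0,\,1-2|2^j\alpha-1|\}\Big).$$
Then $F(2^{-j})=1+\#\mathcal W_j$, so the set in question is $\{j\,;\ \mathcal W_j\text{ is finite}\}$. This set is $\Sigma_2^0$-complete [15]. By the Limit Lemma [15], a set whose indicator function is a pointwise limit of computable verdicts belongs to $\Delta^0_2$. A $\Sigma^0_2$-complete set does not. □

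The selected jump need not be computable even when it is finite. It suffices to take for $F$ the constant $1+\sum_{j\in H}4^{-j}$, where $H$ is the halting set.

### 6.3. Two examples

**Example 6.3 (no scheme works).** In Section 5.1, take $q=0$, $P=0$, $Q=1$, $N=2$ and $\varepsilon=10^{-8}$. The states are $(s,e,y,L,\sigma)$, the controls are $(u,v_0)\in[0,1]^2$, and
$$\varphi=y(1-y)-10^{-8}\,y\sigma^2+L.$$
Here $\Lambda=+\infty$. By Propositions 5.2 and 5.4, the optimal path has a half-line of covectors, and yet $I_n\to+\infty$ for every scheme. So the sufficient condition of [4] is not necessary, and a right choice of $(a_n,b_n)$ in the sense of [4, Rem. 5.7] need not exist. This example does not use Proposition 4.3.

**Example 6.4 (continued fractions).** The function
$$F(\alpha):=\sup_{b\in\mathbb N^*}\frac1{b\operatorname{dist}(b\alpha,\mathbb Z)}=\sup_{b,j\in\mathbb N^*}\frac1{b\operatorname{dist}(b\alpha,\mathbb Z)+1/j}$$
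is lower semicomputable. It is finite exactly when $\alpha$ is irrational with bounded partial quotients. In the corresponding problem, with an exterior scheme, $(I_n)_n$ is bounded for $\alpha=\sqrt2-1$ and diverges for every rational $\alpha$. For $\alpha=2^{1/3}-1$, it is bounded if and only if the partial quotients of $2^{1/3}$ are bounded.

## 7. Conclusion

For paths that meet $\partial K$ only at finitely many crossing times, with one-sided normal velocities, first-order geometry decides the boundedness of $(I_n)_n$ unless there is a critical exit. At a critical exit, the jump selected by exterior schemes can be an arbitrary lower semicontinuous function of a parameter, subject only to the lower bound that the optimality conditions impose. In our examples the covectors are explicit, while the boundedness condition meant to produce them is undecidable.

The constructions have limits. The parameters range over a lower-dimensional set of initial conditions, so nothing is claimed about generic ones. The dimension needed in Proposition 4.3 is large, the tangency at the exit is cubic as in [4], and the results concern global minimizers of the regularized problems. It would be interesting to know whether boundedness at a critical exit is decidable for planar polynomial systems, and whether universality persists when the tangency is quadratic.
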